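# Bounded Variances Force Stability in Banded Vector Autoregressions with Non-degenerate Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of high-dimensional banded vector autoregressions assumes that powers of the companion matrix decay geometrically, uniformly in the dimension. We show that this is automatic for causal stationary models of fixed order and bandwidth, provided the component variances are bounded above and the innovation covariance is bounded below. For order one, bandwidth parameter $k$ and ratio $V$ between these two bounds, the relaxation time is at most $\exp\{C(kV)^{1/2}\}$. The proof needs only that each series has at most $2kr$ others within $r$ links, for every $r$. In that wider class an explicit example attains the bound up to the constant in the exponent, for $k\ge65$, $V\ge2$ and $kV$ large. Among strictly banded models, with $k$ large and $2\le V\le k^2$, the example gives $\exp\{c(kV)^{1/3}\}$, and the gap between the two exponents remains open. For Gaussian first-order models with sparse innovation covariance and sufficiently many series, the same factors govern the minimax risk of estimating the autocovariance matrices.

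## 1 Introduction

Fitting an autoregression to $p$ series of length $n\ll p$ requires a structure that reduces the number of parameters, and some control of the serial dependence. Guo, Wang & Yao (2016) obtained the first by taking the coefficient matrices to be banded. For the second, their Condition 1 asks the companion matrix $\tilde A$ to satisfy
$$
\|\tilde A\|_2\le C,\qquad \|\tilde A^{j_0}\|_2\le\delta^{j_0},\tag{1}
$$
with $C$, $j_0$ and $\delta<1$ not depending on $p$. All four of their theorems assume (1), and $\delta$ determines how widely the sample autocovariance matrices must be banded. Their Condition 3 separately bounds the variance of each series. That is a statement about one series at a time, whereas (1) concerns every linear combination of them.

In this paper we determine how much of (1) follows from the bound on the variances. If the innovation covariance is bounded below, all of it does, and no symmetry, positivity or spatial homogeneity of the coefficients is needed. This is a feature of one-dimensional neighbourhoods, and it fails for general sparse models.

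The quantitative answer is less expected. Let $k$ be the bandwidth parameter and let $V$ bound the variances, in units of the smallest eigenvalue of the innovation covariance. A scalar autoregression of order one forgets its past within $O(V)$ steps, so one might anticipate a polynomial in $k$ and $V$. We prove the upper bound $\exp\{C(kV)^{1/2}\}$ for first-order models. It holds whenever the neighbourhoods of each series grow no faster than in a banded model, a property that does not refer to any ordering. We then show that the exponent $(kV)^{1/2}$ is correct for this class when $k\ge65$, $V\ge2$ and $kV$ is large. The same construction gives strictly banded models with all variances at most 2 and relaxation time at least $\exp(ck^{1/3})$ for large $k$.

These examples also limit what any estimator can do. For Gaussian first-order models with sparse innovation covariance, $\log p\le n$ and $p$ sufficiently large, the minimax spectral norm risk for the autocovariances over the wider class is $\exp\{\Theta(\sqrt{kV})\}(\log p/n)^{1/2}$, in the same range of $k$ and $V$.

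Most work on high-dimensional autoregression treats stability as an input. Basu & Michailidis (2015) measure it through the spectral density, and Gao et al. (2019) assume geometric decay in banded spatio-temporal models. Wang & Tsay (2023) give minimax lower bounds for the coefficient matrices. Zheng & Cheng (2021) allow unstable banded models, with a sample size exceeding the number of free parameters. Motee & Sun (2017) deduce spatial localization from exponential stability.

The closest results on variances are in control theory. Bamieh et al. (2012) showed that spatially invariant local averaging on a ring has a variance per site that grows with $p$. Lin, Fardad & Jovanović (2012) reported growth as slow as $p^{1/4}$ for optimized non-symmetric, spatially varying gains. Our upper bound covers arbitrary coefficients: a relaxation time $T$ forces some variance to be at least $ck^{-1}\log^2T$.

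The example borrows an idea from the unpredictable paths of Benjamini, Pemantle & Peres (1998) and Häggström & Mossel (1998), namely to spend a small random delay at every scale. Here the delays must be produced by a time-homogeneous Markov chain, each of whose states is itself a noisy series. Hoffman (1998) proved the Häggström–Mossel rate optimal. His theorem concerns the largest atom of a distribution, whereas we must handle sums of squares of signed impulse responses, and our argument is complex-analytic.

## 2 Methodology

### 2.1 Banded models and their graphs

Consider
$$
y_t=A_1y_{t-1}+\cdots+A_dy_{t-d}+\varepsilon_t,\tag{2}
$$
where $y_t$ is $p\times1$ and the $\varepsilon_t$ are uncorrelated, with mean zero and covariance $\Sigma_\varepsilon$. A matrix has bandwidth parameter $k$ if its $(i,j)$ entry vanishes for $|i-j|>k$. Put $\Sigma_j=\operatorname{cov}(y_t,y_{t+j})$, and write $A=A_1$ when $d=1$.

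For a square matrix $A$ with spectral radius below one, define
$$
\Gamma=\Gamma(A)=\sum_{j\ge0}A^j(A^{\mathrm T})^j,\qquad t_{\rm rel}(A)=\min\{j:\|A^j\|_2<1/2\}.
$$
Thus $\Gamma=\Sigma_0$ when $d=1$ and $\Sigma_\varepsilon=I$. We call $t_{\rm rel}$ the relaxation time.

The graph of $A$ links $x$ and $y$ when $A_{xy}\ne0$ or $A_{yx}\ne0$. Let $\operatorname{dist}$ be its graph distance and let $\mathcal N(x,r)=\{y:\operatorname{dist}(x,y)\le r\}$. If $A$ has bandwidth parameter $k$ under some ordering of the series, then $|\mathcal N(x,r)|\le2kr+1$.

### 2.2 A slowly relaxing model

Fix a power of two $S\ge2$. We define directed graphs $G_1,\dots,G_S$ recursively. The graph $G_\ell$ has a *spine*, which is a directed path with vertices $0,1,\dots,2^\ell$. Edge $i$ of the spine runs from $i-1$ to $i$. For each $m\ge1$ with $8S\,2^m\le2^\ell$, and each edge
$$
i\equiv(2\ell+1)2^m \pmod{8S\,2^m},\tag{3}
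$$
attach a new copy of $G_m$ by identifying the first and last vertices of its spine with $i-1$ and $i$. We call it a *detour of level $m$*. In (3), $2^m$ is the largest power of two dividing $i$. Hence an edge bears at most one detour, and
$$
i\ge3\cdot2^m,\qquad 2^\ell-i\ge3\cdot2^m.\tag{4}
$$

Let $A_S$ be the transition matrix of the walk on $G_S$ that chooses uniformly among outgoing edges and is killed after the last vertex. It is nilpotent, with entries in $\{0,1/2,1\}$. In the corresponding autoregression, each series but the last is its innovation plus either one lagged neighbour or the average of two.

The detours of each level increase the total length by a fraction $O(1/S)$, so the graph remains essentially one-dimensional. Yet together they spread the time taken to travel a distance $L$ over at least $cL/S$ values. Innovations therefore average out almost as fast as they accumulate, while a constant signal passes unchanged.

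## 3 Theoretical properties

### 3.1 Regularity conditions

Throughout, $\|\cdot\|_2$ is the Euclidean or spectral norm, $k\ge1$ is an integer, and $c,C$ are positive absolute constants that may change between occurrences.

*Condition* A. For $|z|\le1$, $\det(I-A_1z-\cdots-A_dz^d)\neq0$, and $y_t$ is the stationary solution of (2).

*Condition* B. $\lambda_{\min}(\Sigma_\varepsilon)\ge1$ and $\max_i\operatorname{var}(y_{i,t})\le V$.

*Condition* C. The order is $d=1$, and the graph of $A$ satisfies $|\mathcal N(x,r)|\le2kr+1$ for all $x$ and $r\ge0$.

*Condition* C′. The matrices $A_1,\dots,A_d$ have bandwidth parameter $k$.

Condition A involves no uniformity in $p$. The constant 1 in Condition B only fixes the scale. For $d=1$, Condition C′ implies Condition C.

### 3.2 Main theorems

We first state the upper bound.

**Theorem 1.** *Let Conditions A and B hold.*

(i) *Under Condition C, with $\Lambda=\exp\{C(kV)^{1/2}\}$,*
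$$
\|\Gamma\|_2\le\Lambda,\qquad \|A^j\|_2^2\le\Lambda e^{-j/\Lambda}\quad(j\ge0),\qquad t_{\rm rel}(A)\le\Lambda .
$$

(ii) *Under Condition C′, property (1) holds with constants depending only on $k$, $d$ and $V$.*

The next theorem shows how far this can be improved.

**Theorem 2.** *Let $d=1$, $\Sigma_\varepsilon=I$ and $V\ge2$.*

(i) *If $k\ge65$ and $kV\ge C$, some model satisfying Conditions A, B and C has*
$$\min\{\|\Sigma_0\|_2,\ t_{\rm rel}(A)\}\ge\exp\{c(kV)^{1/2}\}.$$

(ii) *If $k\ge C$ and $V\le k^2$, some model satisfying Conditions A, B and C′ has*
$$\min\{\|\Sigma_0\|_2,\ t_{\rm rel}(A)\}\ge\exp\{c(kV)^{1/3}\}.$$

**Remark 1.** Theorem 1(ii) makes Condition 1 of Guo et al. (2016) redundant, once the lower eigenvalue bound in their Condition 3 is placed on $\Sigma_\varepsilon$ rather than on $\Sigma_0$. This change cannot be omitted. The model $y_{1,t}=\varepsilon_{1,t}$, $y_{i,t}=y_{i-1,t-1}$ $(i>1)$, with $\operatorname{var}(\varepsilon_{1,t})=1$, has $\Sigma_0=I$ and $t_{\rm rel}=p$.

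**Remark 2.** Sparsity cannot replace Condition C. Let $A$ be the transition matrix of simple random walk on $\{1,\dots,m\}^3$, killed on leaving, and let $\Sigma_\varepsilon=I$. Transience in three dimensions bounds the variances uniformly in $m$, while $\|A^j\|_2=\cos^j\{\pi/(m+1)\}$.

**Remark 3.** Property (1) implies $t_{\rm rel}\le j_0+(1-\delta)^{-1}$. So when the bandwidth diverges, as allowed in Remark 3 of Guo et al. (2016), bounded variances give no polynomial control of the constants in (1). The exponent $1/2$ is sharp under Condition C. Under Condition C′ we do not know the best exponent between $1/3$ and $1/2$. Our loss comes from arranging $G_S$ along a line, and linear growth is known not to bound the bandwidth of a graph (Chung & Seymour, 1989).

**Remark 4.** For a unit vector $v$, the Cauchy–Schwarz inequality gives $\sum_j(2kj+1)^{-1}\|v^{\mathrm T}A^j\|_2^2\le V$. In the spirit of Datko (1970), this already shows that $v$ is halved within $\exp(CkV)$ steps. The square root requires a further mechanism. Small variances force disturbances at most frequencies to be attenuated as they travel. By analyticity, attenuation reduces the speed of propagation, and a lower speed forces still more attenuation. Lemmas 1 and 2 make these two steps precise, and we iterate them.

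## 4 Estimation of autocovariance matrices

Theorem 3 of Guo et al. (2016) uses (1) to approximate the autocovariances by banded matrices. Without (1) we have the following.

**Theorem 3.** (i) *Let $d=1$, let Conditions A, B and C′ hold, and let $\Sigma_\varepsilon$ have bandwidth parameter $k$. For every $r\ge0$, some matrix $B$ with bandwidth parameter $r$ satisfies $\|B-\Sigma_0\|_2\le\Lambda e^{-r/\Lambda}$, where $\Lambda=\exp\{C(kV)^{1/2}\}$.*

(ii) *In the model of Theorem 2(ii), every $B$ with $\|B-\Sigma_0\|_2\le\|\Sigma_0\|_2/8$ has bandwidth parameter at least $\exp\{c(kV)^{1/3}\}$.*

Let $\mathcal G$ be the class of $p$-dimensional Gaussian models satisfying Conditions A, B and C, with at most $2k+1$ non-zero entries in each row of $\Sigma_\varepsilon$. Let $\mathcal B\subset\mathcal G$ consist of those in which $A$ and $\Sigma_\varepsilon$ have bandwidth parameter $k$. For estimators based on $y_1,\dots,y_n$, put
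$$
\mathcal R(\mathcal C)=\inf_{(\hat\Sigma_j)}\ \sup_{\mathcal C}\ E\Big(\sup_{j\ge0}\|\hat\Sigma_j-\Sigma_j\|_2\Big).
$$

**Theorem 4.** *Let $n,p,V\ge2$ and $\log p\le n$. Then*
$$
\mathcal R(\mathcal B)\le\mathcal R(\mathcal G)\le\exp\{C(kV)^{1/2}\}\,(\log p/n)^{1/2}.
$$
*If $k\ge65$, $kV\ge C$ and $p\ge\exp\{C(kV)^{1/2}\}$, then*
$$
\mathcal R(\mathcal G)\ge\exp\{c(kV)^{1/2}\}\,(\log p/n)^{1/2}.
$$
*If $k\ge C$, $V\le k^2$ and $p\ge\exp\{C(kV)^{1/3}\}$, then*
$$
\mathcal R(\mathcal B)\ge\exp\{c(kV)^{1/3}\}\,(\log p/n)^{1/2}.
$$
*Both lower bounds hold for the estimation of $\Sigma_0$ alone.*

For fixed $k$ and $V$, the upper bound removes the factor $\log(n/\log p)$ from the spectral norm rate in Theorem 4 of Guo et al. (2016), in the Gaussian first-order case. It needs neither (1) nor knowledge of the ordering. It is attained by a minimum distance estimator, for which we claim no computational efficiency.

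Now take $V=2$ and $p=n^\beta$, with $\beta$ a sufficiently large fixed integer. Uniformly consistent estimation is possible over both classes if $k\le c\log^2n$. It is impossible over $\mathcal G$ if $k\ge C\log^2n$, and over $\mathcal B$ if $k\ge C\log^3n$.

# Supplementary Material

Sections A.1–A.4 prove Theorems 1–4. They rely on four lemmas, which are stated and proved in Section A.5.

## A.1 Proof of Theorem 1

Since $\Sigma_\varepsilon\ge I$, we have $\Gamma\le\Sigma_0$. The proof of (i) uses only that $A$ has spectral radius below one, that its graph satisfies Condition C, and that $\Gamma_{xx}\le V$ for all $x$. Treating components separately, we may assume that the graph is connected. Put $W=kV\ge1$. For a smooth integrable $\phi$ decreasing to zero, Condition C gives
$$
\sum_u\phi\{\operatorname{dist}(x,u)\}=\int_0^\infty|\mathcal N(x,r)|\{-\phi'(r)\}\,dr\le\phi(0)+2k\int_0^\infty\phi(r)\,dr.\tag{A.1}
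$$

*Step 1: a majorant for the spectral densities.* The matrix $R(z)=(I-zA)^{-1}$ is analytic near the closed unit disc. Let $R_x(z)$ be its row $x$, and put $f_x(\omega)=\|R_x(e^{\mathrm i\omega})\|_2^2$. By Parseval's identity, $\int_{-\pi}^\pi f_x\le2\pi V$.

Let $P_z[h]$ be the Poisson integral of $h\ge0$, and let $\mathcal Mh(\omega)=\sup_{0\le\rho<1}P_{\rho e^{\mathrm i\omega}}[h]$. The Hardy–Littlewood maximal theorem states that $\|\mathcal Mh\|_{L^2}\le C_0\|h\|_{L^2}$ for an absolute $C_0\ge1$ (Garnett, 1981, Chapter I). Following Rubio de Francia (1984), define
$$
F_x^{1/2}=\sum_{j\ge0}(2C_0)^{-j}\mathcal M^{j+1}(f_x^{1/2}).
$$
This function is bounded. Since $\mathcal M$ is sublinear and $\|R_x(z)\|_2$ is subharmonic,
$$
\|R_x(\rho e^{\mathrm i\omega})\|_2^2\le F_x(\omega)\ \ (0\le\rho\le1),\qquad \mathcal M(F_x^{1/2})\le2C_0F_x^{1/2},\qquad\int_{-\pi}^\pi F_x\le CV.\tag{A.2}
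$$

*Step 2: reducing the speed.* For real $L\ge0$, let
$$
T_x(L,z)=\sum_{y:\operatorname{dist}(x,y)\ge L}|R_{xy}(z)|^2.
$$
For $g\ge1$ and $0<\eta\le1/2$, let $\mathcal H(g,\eta)$ be the statement
$$
T_x\{L,(1-s)e^{\mathrm i\omega}\}\le2F_x(\omega)e^{-gsL}\qquad\text{for all }x,\ \omega,\ L\ge0,\ 0<s\le\eta.
$$
Informally, disturbances travel at speed $O(1/g)$ over times longer than $1/\eta$.

The function $R_{xy}$ vanishes at zero to order at least $\operatorname{dist}(x,y)$. Dividing by $z^{\lceil L\rceil}$ and using subharmonicity gives $T_x(L,z)^{1/2}\le|z|^LP_z[f_x^{1/2}]$. Hence $\mathcal H(1,1/2)$ holds. By Lemma 2, $\mathcal H(4^m,\eta_m)$ holds for every $m$, where
$$
\log\frac1{2\eta_m}=C_*\sum_{l=0}^{m-1}(1+4^{-l}W)^{1/2}\le C_*(m+2W^{1/2}).\tag{A.3}
$$
As $C_*\ge2$, we also have $4^m\eta_m\le1$.

*Step 3: low speed implies stability.* Write $\eta=\eta_m$, $\rho=1-\eta$ and $\lambda=4^m\eta\le1$. Integrating $\mathcal H(4^m,\eta)$ over $\omega$ gives
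$$
\sum_j\rho^{2j}\sum_{y:\operatorname{dist}(x,y)\ge L}(A^j)_{xy}^2\le CVe^{-\lambda L}.
$$
Integrate this against $(\lambda/2)e^{\lambda L/2}dL$ and add the case $L=0$, to obtain
$$
\sum_j\rho^{2j}\sum_y(A^j)_{xy}^2\,e^{\lambda\operatorname{dist}(x,y)/2}\le CV.
$$
By (A.1), $\sum_xe^{-\lambda\operatorname{dist}(x,y)/2}\le5k/\lambda$. For a unit vector $v$, the Cauchy–Schwarz inequality therefore yields
$$
v^{\mathrm T}\Gamma(\rho A)v=\sum_j\rho^{2j}\sum_y\Big\{\sum_xv_x(A^j)_{xy}\Big\}^2\le\frac{CW}{4^m\eta}.
$$
Choose the least $m$ for which the right side is at most $1/(4\eta)$. Then $m\le C+\log W$.

The identity $\Gamma=I+A\Gamma A^{\mathrm T}$ gives
$$
\Gamma-\rho^2A\Gamma A^{\mathrm T}=\rho^2I+(1-\rho^2)\Gamma\le(1+2\eta\|\Gamma\|_2)I.
$$
Iterating, $\Gamma\le(1+2\eta\|\Gamma\|_2)\Gamma(\rho A)$, so $\|\Gamma\|_2\le1/(4\eta)+\|\Gamma\|_2/2$. By (A.3),
$$
\|\Gamma\|_2\le1/(2\eta)\le\Lambda=\exp(CW^{1/2}).
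$$
Next, $A\Gamma A^{\mathrm T}=\Gamma-I\le(1-1/\Lambda)\Gamma$ and $\Gamma\ge I$, so $\|A^j\|_2^2\le\Lambda e^{-j/\Lambda}$. This gives (1) with $\delta=e^{-1/(4\Lambda)}$ and $j_0=\lceil2\Lambda\log\Lambda\rceil$. It also gives the bound on $t_{\rm rel}$ after enlarging $C$.

*Step 4: part (ii).* Let $J_l$ be the $l$th block column of $I_{dp}$, so that $\tilde AJ_l=J_1A_l+J_{l+1}$ for $l<d$. For a coordinate vector $e$, put
$$
\nu_l=\Big(\sum_{j\ge0}\|e^{\mathrm T}\tilde A^jJ_l\|_2^2\Big)^{1/2}.
$$
Condition B gives $\nu_1^2\le V$, and the preceding identity gives $\nu_{l+1}\le\nu_l+\|A_l\|_2\nu_1$.

The matrix $\Psi_j=J_1^{\mathrm T}\tilde A^jJ_1$ has bandwidth parameter $jk$ and squared row norms at most $V$. Hence $\|\Psi_j\|_2^2\le(2jk+1)V$. Since $A_j=\Psi_j-\sum_{l=1}^{j-1}A_l\Psi_{j-l}$ for $j\le d$, every $\|A_j\|_2$ is bounded in terms of $(k,d,V)$. So is $e^{\mathrm T}\Gamma(\tilde A)e=\sum_l\nu_l^2$.

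A ball of radius $r\ge1$ in the graph of $\tilde A$ has at most $d(2kr+1)\le4dkr$ vertices. Steps 1–3 therefore apply to $\tilde A$, with $2dk$ in place of $k$. ∎

## A.2 Proof of Theorem 2

By Lemma 3(i), $G_S$ has $p_S\le2^{S+1}$ vertices. Let $\mathbf 1$ be the vector of ones and let $0\le j\le2^{S-1}$. A walk started in the first half of the main spine survives for $j$ steps. So the non-negative vector $A_S^j\mathbf 1$ has at least $p_S/4$ entries equal to one. It follows that
$$
\|A_S^j\|_2\ge1/2,\qquad\|(A_S^{\mathrm T})^j\mathbf 1\|_2^2\ge(\mathbf 1^{\mathrm T}A_S^j\mathbf 1)^2/p_S\ge p_S/16.
$$
Thus
$$
t_{\rm rel}(A_S)>2^{S-1},\qquad\|\Gamma(A_S)\|_2\ge2^{S-5}.\tag{A.4}
$$

Let $E_b$ be the $b\times b$ matrix with all entries $1/b$, and take $A=A_S\otimes E_b$. Then $A$ is nilpotent and $\Gamma(A)=I+\{\Gamma(A_S)-I\}\otimes E_b$, so (A.4) holds for $A$. By Lemma 4, its variances are at most $1+C_1S^2/b$. By Lemma 3, its balls of radius $r\ge1$ have at most $130br$ vertices. Ordering the vertices by the positions in Lemma 3(iii) gives it bandwidth parameter $6Sb$.

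For (i), take $b=\lfloor k/65\rfloor$, and let $S$ be the largest power of two not exceeding $c_0(kV)^{1/2}$. Condition C holds, and $C_1S^2/b\le130C_1c_0^2V$.

For (ii), let $S$ be the largest power of two not exceeding $c_0(kV)^{1/3}$. If $c_0\le1/6$ then $S\le k/6$, and we take $b=\lfloor k/(6S)\rfloor$. Condition C′ holds, and $C_1S^2/b\le12C_1c_0^3V$.

For a small absolute $c_0$, the variances in both cases are at most $1+V/4\le3V/4$. The claims follow from (A.4). ∎

## A.3 Proof of Theorem 3

For (i), let $h=\lfloor r/(2k)\rfloor$ and $B=\sum_{j<h}A^j\Sigma_\varepsilon(A^{\mathrm T})^j$. This matrix has bandwidth parameter $r$, and $\Sigma_0-B=A^h\Sigma_0(A^{\mathrm T})^h$. Since $\|\Sigma_0\|_2\le(2k+1)V\|\Gamma\|_2$, Theorem 1 gives the bound.

For (ii), let $B$ have bandwidth parameter $r\ge1$ and put $\Delta=\|B-\Sigma_0\|_2$. Partition the indices into consecutive groups of size $r$, the last possibly smaller. Then $B$ is block tridiagonal, and each block of $\Sigma_0$ has norm at most $r(1+C_1S^2)$. Hence
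$$
\|\Sigma_0\|_2\le\Delta+\|B\|_2\le4\Delta+3r(1+C_1S^2).
$$
If $\Delta\le\|\Sigma_0\|_2/8$, then (A.4) gives $r\ge c\,2^S/S^2$. For large $S$ this excludes $r=1$, and so also diagonal $B$. ∎

## A.4 Proof of Theorem 4

*Upper bound.* Here $\Lambda$ denotes $\exp\{C(kV)^{1/2}\}$, with $C$ changing between occurrences. We have $\Sigma_j=\Sigma_0(A^{\mathrm T})^j$ and $\|\Sigma_\varepsilon\|_2\le(2k+1)V$. By Theorem 1, the covariance matrix of the stacked observations has norm at most $2\sum_j\|\Sigma_j\|_2\le\Lambda$.

Let $U_j=(n-1)^{-1}\sum_{t<n}y_ty_{t+j}^{\mathrm T}$ for $j=0,1$, and let $\Delta$ be the largest absolute entry of $U_0-\Sigma_0$ and $U_1-\Sigma_1$. For standard normal $\xi$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$
\operatorname{pr}(|\xi^{\mathrm T}Q\xi-\operatorname{tr}Q|>u)\le2\exp\{-c\min(u^2/\|Q\|_F^2,\ u/\|Q\|_2)\}.
$$
Each entry of $U_j$ is such a form, with $\|Q\|_2\le\Lambda/n$ and $\|Q\|_F\le\Lambda n^{-1/2}$. A union bound gives $E(\Delta)\le\Lambda(\log p/n)^{1/2}$.

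Choose a model in $\mathcal G$ whose autocovariances at lags 0 and 1 minimize, to within $1/n$, the largest entrywise distance to $(U_0,U_1)$. Denote its parameters by hats. The entries of $\hat\Sigma_j-\Sigma_j$ $(j=0,1)$ are then at most $\Delta'=2\Delta+1/n$ in absolute value. Consequently
$$
(A-\hat A)\Sigma_0=(\Sigma_1-\hat\Sigma_1)^{\mathrm T}-\hat A(\Sigma_0-\hat\Sigma_0)
$$
has entries bounded by $\Lambda\Delta'$. Each row and column of $A-\hat A$ has at most $4k+2$ non-zero entries, and every principal submatrix of $\Sigma_0$ is at least $I$. Restricting each row of the display to the support of that row of $A-\hat A$ gives $\|A-\hat A\|_2\le\Lambda\Delta'$.

The identity $\Sigma_\varepsilon=\Sigma_0-A\Sigma_1$ now bounds the entries of $\Sigma_\varepsilon-\hat\Sigma_\varepsilon$ by $\Lambda\Delta'$. By sparsity, its norm obeys a bound of the same form. The matrix $D=\Sigma_0-\hat\Sigma_0$ solves
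$$
D-ADA^{\mathrm T}=\Sigma_\varepsilon-\hat\Sigma_\varepsilon+A\hat\Sigma_0A^{\mathrm T}-\hat A\hat\Sigma_0\hat A^{\mathrm T}.
$$
The right side is symmetric with norm at most $\Lambda\Delta'$, so $\|D\|_2\le\|\Gamma\|_2\Lambda\Delta'$. Finally, Theorem 1 applied to both models gives, uniformly in $j$,
$$
\|A^j-\hat A^j\|_2\le\|A-\hat A\|_2\sum_{l<j}\|A^l\|_2\|\hat A^{j-1-l}\|_2\le\Lambda\Delta'.
$$
Hence $\sup_j\|\hat\Sigma_j-\Sigma_j\|_2\le\Lambda\Delta'$, and we take expectations.

*Lower bounds.* Take the appropriate model from Section A.2. Its dimension is $p_0\le k2^{S+1}$, and the assumption on $p$ ensures $p\ge4p_0^2$. Let $\mathbb P_0$ be the law of $q=\lfloor p/p_0\rfloor\ge\max(4,p^{1/2})$ independent copies, with any remaining coordinates filled by standard white noise.

For $h=1,\dots,q$, obtain $\mathbb P_h$ by multiplying the innovation variance in copy $h$ by $1+\alpha$, where
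$$
\alpha=\{\log p/(9np_0)\}^{1/2}\le1/3.
$$
All variances remain at most $V$, so these models lie in the class. Their matrices $\Sigma_0$ are at least $\alpha2^{S-5}$ apart, and
$$
\mathrm{KL}(\mathbb P_h,\mathbb P_0)=\tfrac12np_0\{\alpha-\log(1+\alpha)\}\le\tfrac14np_0\alpha^2\le(\log q)/18.
$$
By Fano's inequality, every rule for identifying $h$ has average error probability at least $1-1/18-\log2/\log q\ge1/4$. The minimax risk is therefore at least
$$
\alpha2^{S-8}\ge c\,k^{-1/2}2^{S/2}(\log p/n)^{1/2}.
$$
In both cases $k\le CS^3$ and $S$ is large, which gives the stated bounds. ∎

## A.5 Four technical lemmas and their proofs

Lemmas 1 and 2 use the notation of Section A.1. The exponential weights in Lemma 1 are in the tradition of Combes & Thomas (1973), but no bound on the norm of the resolvent is assumed.

**Lemma 1.** *Assume $\mathcal H(g,\eta)$. Fix $x$ and $L\ge1$, and put*
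$$
\bar F(\omega)=\frac1L\sum_u\frac{F_u(\omega)}{\{1+\operatorname{dist}(x,u)/L\}^2},\qquad s(\omega)=\Big\{\frac1\eta+\frac{\bar F(\omega)}g\Big\}^{-1}.
$$
*Then $T_x(L,e^{\mathrm i\omega})\le CF_x(\omega)\exp\{-cgLs(\omega)\}$ for every $\omega$.*

*Proof.* Fix $\omega$ and omit it from the notation. Let $N=gsL$. If $N<1$ the claim follows from (A.2), so assume $N\ge1$.

For $a=0,1,\dots$, let shell $a$ be the set of $u$ with $a\le gs\operatorname{dist}(x,u)<a+1$, and let $\Pi_a$ be the projection on those coordinates. Put $\theta_a=s^2\sum_{u\in\text{shell }a}F_u$. Since $s\bar F\le g$,
$$
\sum_a\theta_a\{1+(a+1)/N\}^{-2}\le s^2L\bar F\le N.
$$
Also, $\sum_{1\le b\le N}e^{-|a-b|/2}\le Ce^{-(a-N)_+/2}\le C\{1+(a+1)/N\}^{-2}$. Hence
$$
\sum_{1\le b\le N}\sum_a\theta_ae^{-|a-b|/2}\le CN.
$$
By Markov's inequality, at least $N/4$ integers $b\in[1,N]$ satisfy
$$
\theta_a\le Ce^{|a-b|/2}\quad\text{for all }a.\tag{A.5}
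$$
Call these integers good.

Write $z=e^{\mathrm i\omega}$, $R=R(z)$, $R'=R\{(1-s)z\}$ and $K=sR'$. From $I-(1-s)zA=sI+(1-s)(I-zA)$ we get
$$
R(I-K)=(1-s)R',\qquad(I-K)^{-1}=I+s(1-s)^{-1}R.
$$
Vertices in shells $a$ and $a'$ are at distance at least $(|a-a'|-1)_+/(gs)$. Since $s\le\eta\le1/2$, the hypothesis and (A.2) give
$$
\begin{gathered}
\|\Pi_aK\Pi_{a'}\|_2^2\le2e\,\theta_ae^{-|a-a'|},\qquad\|R_x'\Pi_a\|_2^2\le2F_xe^{-a},\\
\|\Pi_a(I-K)^{-1}\|_2\le1+2\theta_a^{1/2}.
\end{gathered}\tag{A.6}
$$
Here the spectral norms of $\Pi_aK\Pi_{a'}$ and $\Pi_aR$ were bounded by their Frobenius norms.

Let $\mu_a=\|R_x\Pi_a\|_2$. For a good $b$, let $Q=\sum_{a\ge b}\Pi_a$. Then
$$
R_xQ=\big[(1-s)R_x'Q+R_x\{(I-Q)KQ-QK(I-Q)\}\big](I-K)^{-1}.
$$
The term in braces involves only pairs of shells on opposite sides of the cut, for which $|a-a'|=|a-b|+|a'-b|$. Expanding in shells and using (A.5) and (A.6), we find
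$$
\|R_xQ\|_2\le CF_x^{1/2}e^{-b/2}+C\sum_a\mu_ae^{-|a-b|/4}.
$$
By the Cauchy–Schwarz inequality,
$$
\sum_{a\ge b}\mu_a^2\le CF_xe^{-b}+C\sum_a\mu_a^2e^{-|a-b|/4}.\tag{A.7}
$$

For $0<\gamma\le1/8$, let $w_a=(1+\gamma)^{\#\{\text{good }b\,\le\, a\}}$. Then $w_0=1$ and $w_b\le w_ae^{|a-b|/8}$. Summation by parts and (A.7) give
$$
\sum_aw_a\mu_a^2\le f_x+\gamma\sum_{b\text{ good}}w_b\sum_{a\ge b}\mu_a^2\le CF_x+C\gamma\sum_aw_a\mu_a^2.
$$
All these sums are finite. For a small absolute $\gamma$, we conclude that $\sum_aw_a\mu_a^2\le CF_x$. Vertices at distance at least $L$ from $x$ lie in shells $a\ge\lfloor N\rfloor$, where $w_a\ge(1+\gamma)^{N/4}$. ∎

**Lemma 2.** *There is an absolute constant $C_*\ge2$ such that $\mathcal H(g,\eta)$ implies $\mathcal H(4g,\eta e^{-\sigma})$, where $\sigma=C_*(1+W/g)^{1/2}$.*

*Proof.* It suffices to treat $L\ge1$, because $T_x(L,z)=T_x(1,z)$ for $0<L\le1$ and the case $L=0$ is in (A.2). Let $z=(1-t)e^{\mathrm i\omega_0}$ with $0<t\le\eta e^{-\sigma}$.

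The function $\log T_x(L,\cdot)$ is subharmonic or identically $-\infty$, being the logarithm of a sum of squared moduli of analytic functions. Lemma 1 therefore gives
$$
\log T_x(L,z)\le C+P_z[\log F_x]-cgL\,P_z[s].
$$
By Jensen's inequality and (A.2), $P_z[\log F_x]\le2\log P_z[F_x^{1/2}]\le C+\log F_x(\omega_0)$.

By (A.1) and (A.2), $\int_{-\pi}^\pi\bar F\le CV(1+2kL)/L\le CW$. Hence the integral of $1/s$ over $J=[\omega_0-\eta,\omega_0+\eta]$ is at most $2+CW/g$. The Poisson kernel at $z$ is at least $t/\{2\pi(t+|\omega-\omega_0|)^2\}$. The Cauchy–Schwarz inequality now gives
$$
P_z[s]\ge\frac t{2\pi}\Big(\int_J\frac{d\omega}{t+|\omega-\omega_0|}\Big)^2\Big(\int_J\frac{d\omega}{s(\omega)}\Big)^{-1}\ge\frac{ct\sigma^2}{1+W/g}=cC_*^2t.
$$
Thus $T_x(L,z)/F_x(\omega_0)\le C\exp(-cC_*^2gtL)$, where $C\ge2$ and $c$ do not depend on $C_*$.

This ratio is at most one by (A.2), so it does not exceed its own power with exponent $\log2/\log C$. It is therefore at most $2\exp(-c'C_*^2gtL)$ for an absolute $c'>0$. Choose $C_*\ge2$ with $c'C_*^2\ge4$. ∎

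In the last two lemmas, a *copy* is $G_S$ or a detour at any depth, and a *stretch* is a run of consecutive edges of one spine. A vertex is *inside* a detour if it belongs to it and is not one of its two ends. Every vertex is inside $G_S$.

**Lemma 3.** (i) *$G_\ell$ has at most $(5/4)2^\ell$ edges.*

(ii) *Every ball of radius $r\ge1$ in the undirected graph $G_S$ has at most $130r$ vertices.*

(iii) *The vertices of $G_S$ can be given integer positions so that each position is used at most $2S$ times, and adjacent vertices have positions differing by at most 2.*

*Proof.* (i) The spine bears $2^\ell/(8S\,2^m)$ detours of each admissible level $m$, and there are at most $S$ levels. By induction each such detour has at most $2^{m+1}$ edges. The total is at most $2^\ell(1+1/4)$.

(ii) We may take $r$ to be an integer. Call a copy large if it is $G_S$ or its level $m$ has $2^m>8r$, and small otherwise. Let $H$ be the union of the spines of the large copies. Every other vertex lies in a small detour attached to an edge of $H$, and these detours do not shorten distances in $H$.

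Call an edge of $H$ a junction if it bears a large detour. The index of a junction is a multiple of a power of two exceeding $8r$. Together with (4), this shows that distinct junctions are at distance at least $8r$. Only the ends of junctions have degree above two in $H$.

Given $v$, let $v_0$ be a nearest vertex of $H$. The ball $\mathcal N(v,r)$ is covered by the ball of radius $r+2$ about $v_0$ in $H$, together with the small detours on its edges. The latter ball has diameter at most $6r$, so it touches at most one junction. It is therefore covered by three stretches of at most $8r$ edges each: one through the junction, and one at each end of its detour. One such stretch with its small detours has at most
$$
8r+\sum_{m\le S:\ 2^m\le8r}\Big(\frac{8r}{8S\,2^m}+1\Big)2^{m+1}\le42r
$$
edges. Hence $|\mathcal N(v,r)|\le3(42r+1)\le130r$.

(iii) Assign each copy a base, starting with base 0 for $G_S$. In a copy of level $\ell$ and base $\beta$, give each spine vertex $i$ inside it the position $\beta+\min(i,2^\ell-i)$. A detour on edge $i$ takes the position of vertex $i$ as its base. Adjacent vertices then have positions differing by at most 2. By induction, the base of a copy of level $\ell$ is a multiple of $2^\ell$.

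We show by downward induction on $m$ that a copy of level $m$ is determined by its base $\beta$. This is trivial for $m=S$. Otherwise, let its parent have level $\ell$. By (3),
$$
\beta/2^m\equiv\pm(2\ell+1)\pmod{8S},
$$
where the sign records which half of the parent's spine bears the copy. Since $2\ell+1<4S$, this determines $\ell$ and the sign. The parent's base is the largest multiple of $2^\ell$ not exceeding $\beta$. So the parent is determined, and then the edge is too.

Copies of level $\ell$ thus occupy disjoint intervals $[\beta,\beta+2^{\ell-1}]$, and each level uses each position at most twice. ∎

**Lemma 4.** *For an absolute constant $C_1$, every diagonal entry of $\Gamma(A_S)$ is at most $C_1S^2$.*

*Proof.* We first consider the time $\tau$ that the walk takes to cross a stretch of $L$ edges, including any detours taken along it. It is a sum of independent edge times. An edge with a detour of level $m$ takes time 1 or $D_m$ with equal probability, where $D_m$ is the crossing time of $G_m$. The characteristic function of this edge time has modulus at most $E|\cos\{\omega(D_m-1)/2\}|$. Here $D_1=2$, and $2^{m-1}\le D_m-1\le2^{m+1}$ by Lemma 3(i).

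For $\pi/4<|\omega|\le\pi$, take $m=1$. For $0<|\omega|\le\pi/4$, take the $m\ge1$ with $\pi/2<2^{m+1}|\omega|\le\pi$. In both cases the modulus is at most $\cos(\pi/16)$, and $2^m\le2\pi/|\omega|$. The stretch bears at least $\lfloor L/(8S\,2^m)\rfloor$ detours of level $m$. Hence $|Ee^{\mathrm i\omega\tau}|\le C\exp(-cL|\omega|/S)$, and Fourier inversion gives
$$
\max_j\operatorname{pr}(\tau=j)\le CS/L.\tag{A.8}
$$

Next, let $u\ne v$ be reachable from $v$. We claim that all directed paths from $v$ to $u$ cross a common stretch of length at least $\operatorname{dist}(v,u)/6$.

Let $G$ be the smallest copy with both vertices inside it. Put $v'=v$ if $v$ is on the spine of $G$. Otherwise let $v'$ be the last vertex of the detour $G'$ on that spine which has $v$ inside it. Define $u'$ similarly, using the first vertex of the detour. Every directed path from $v$ to $u$ passes through $v'$ and then crosses the stretch from $v'$ to $u'$.

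Suppose $v\ne v'$. If $v$ is on the spine of $G'$, the passage from $v$ to $v'$ crosses a single stretch. Otherwise $v$ is inside a detour of some level $m$ on that spine. The path then uses at most $2^{m+1}$ edges to leave this detour, and by (4) crosses a stretch of at least $3\cdot2^m$ edges to reach $v'$. Either way, it crosses a fixed stretch of length at least $\operatorname{dist}(v,v')/2$.

The same argument applies between $u'$ and $u$, since $3\cdot2^m-1\ge2^{m+1}$. One of $\operatorname{dist}(v,v')$, $\operatorname{dist}(v',u')$ and $\operatorname{dist}(u',u)$ is at least $\operatorname{dist}(v,u)/3$, which proves the claim.

By the strong Markov property, the sequence $j\mapsto(A_S^j)_{vu}$ is the convolution of the law of the crossing time of that stretch with a sub-probability distribution. So (A.8) gives $\max_j(A_S^j)_{vu}\le CS/\operatorname{dist}(v,u)$. The walk visits $u$ at most once, so $\sum_j(A_S^j)_{vu}\le1$. By Lemma 3(ii), the $h$th nearest vertex to $v$, other than $v$ itself, is at distance at least $h/130$. Therefore
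$$
\Gamma(A_S)_{vv}=\sum_u\sum_j(A_S^j)_{vu}^2\le1+\sum_{u\ne v}\frac{CS}{\operatorname{dist}(v,u)}\le1+CS\sum_{h=1}^{2^{S+1}}\frac1h\le C_1S^2.\qquad∎
$$
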